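\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{A Short Proof of the Geodesic Property\\
of a Greedy Algorithm on Jump Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\inc}{\mathrm{inc}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\norm}[1]{\lVert#1\rVert_1}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\maketitle

\begin{abstract}
A jump system is a set of lattice points that obeys a two-step exchange
axiom. Minamikawa (2022) proved that a refined greedy algorithm for
minimizing a separable convex function on a jump system follows a shortest
path to a nearest optimal solution. We give a short proof of this theorem
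in full generality, using only the exchange axiom and convexity. The key is
a statement that does not involve the algorithm: moving from an infeasible
point to a best feasible neighbor reduces the distance to the set of optimal
solutions by one. This statement accounts for both unit steps of an iteration.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Jump systems were defined by Bouchet and Cunningham \cite{BC95} as a common
framework for matroids, delta-matroids, and the degree sequences of the
subgraphs of a graph. This paper concerns the following problem, whose data
are a jump system $J\subseteq\Z^n$ and convex functions
$f_1,\ldots,f_n:\Z\to\mathbb{R}$:
\begin{quote}
\textbf{(JSC)} Minimize $f(x)=\sum_{i=1}^n f_i(x(i))$ subject to $x\in J$.
\end{quote}

Ando, Fujishige, and Naitoh \cite{AFN95} solved (JSC) by a greedy algorithm
that repeatedly replaces the current vector $x$ with a better vector
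$x+s^*+t^*\in J$. Here $s^*$ is a greedily chosen unit vector, and $t^*$ is a
unit vector or zero. Minamikawa \cite{Min22} refined the algorithm by taking
$t^*=\zero$ whenever possible and choosing $t^*$ greedily otherwise. The main
theorem of \cite{Min22} says that the refined algorithm has the
\emph{geodesic property}. If $\mu(x)$ is the L$_1$-distance from $x$ to the set
of optimal solutions, the theorem amounts to the two equations
\begin{align}
\mu(x+s^*)&=\mu(x)-1, \label{eq:first}\\
\mu(x+s^*+t^*)&=\mu(x+s^*)-\norm{t^*}. \label{eq:second}
\end{align}

The proof in \cite{Min22}, which is the only earlier proof we know, uses
fifteen lemmas. Equation \eqref{eq:first} is obtained there by adapting an
argument of Shioura and Tanaka \cite{ST07}. Most of the work goes into
\eqref{eq:second}. An auxiliary greedy trajectory is constructed with the help
of the optimality criterion and the monotonicity theorem of \cite{AFN95}, its
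steps are sorted into three types, and a counting invariant is carried along
it. A perturbation of $f$ then deals with multiple optimal solutions.

Our contribution is a proof that needs none of these tools. We show that if
$p$ is \emph{any} lattice point outside $J$, and $z$ minimizes $f$ among the
points of $J$ adjacent to $p$, then $\mu(z)=\mu(p)-1$
(Theorem~\ref{th:neighbor}). For $t^*\ne\zero$, equation \eqref{eq:second} is
the case $p=x+s^*$. Equation \eqref{eq:first} follows from the same theorem
and one exchange (Section~\ref{sec:main}).

In outline, Theorem~\ref{th:neighbor} is proved as follows
(Section~\ref{sec:neighbor}). Let $y$ be an optimal solution nearest to $p$,
and suppose that the step from $p$ to $z$ leads away from $y$. A lemma that
does not mention $f$ provides a point $w\in J$ between $y$ and $z$ that differs
from $y$ only in coordinates along which $p$ has a feasible neighbor. In these
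coordinates the choice of $z$ bounds the slopes of $f$. A single exchange from
$y$ toward $w$ therefore gives another optimal solution, two steps closer to
$z$. The entire proof of the geodesic property uses the exchange axiom five
times and relies on no outside result.

We write $N=\{1,\ldots,n\}$, and $\chi_i$ for the $i$-th standard basis vector.
For $a,b\in\Z^n$, the inner product is $a\cdot b$, the inequality $a\le b$ is
meant componentwise, and $\supp(a)=\{i\in N\mid a(i)\ne0\}$.

\section{Preliminaries}
\label{sec:prelim}

We fix the definitions and then describe the earlier work on which the proof
draws.

\subsection{Jump Systems and Separable Convex Functions}

Let $U=\{\pm\chi_i\mid i\in N\}$. For $a,b\in\Z^n$, the set of unit steps from
$a$ toward $b$ is
\[
\inc(a,b)=\{u\in U\mid u\cdot a<u\cdot b\}
=\{u\in U\mid \norm{a+u-b}=\norm{a-b}-1\}.
\]
A \emph{jump system} is a nonempty set $J\subseteq\Z^n$ with the following
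property.
\begin{quote}
\textbf{(J-EXC)} If $a,b\in J$, $u\in\inc(a,b)$, and $a+u\notin J$, then
$a+u+v\in J$ for some $v\in\inc(a+u,b)$.
\end{quote}
We call this ``(J-EXC) for $(a,b,u)$.''

The set $J$ may be infinite. We assume only that (JSC) has an optimal
solution, so that for every $a\in\Z^n$ we can define
\begin{align*}
\mu(a)&=\min\{\norm{y-a}\mid y\text{ is optimal for (JSC)}\},\\
M^*(a)&=\{y\mid y\text{ is optimal for (JSC)},\ \norm{y-a}=\mu(a)\}.
\end{align*}
The triangle inequality gives
\begin{equation}
\mu(a+d)\ge\mu(a)-\norm{d}\qquad(a,d\in\Z^n). \label{eq:lip}
\end{equation}
Hence, to prove $\mu(a+u)=\mu(a)-1$ for some $u\in U$, it is enough to exhibit
an optimal solution at distance $\mu(a)-1$ from $a+u$.

We denote the cost of a step $u$ taken at $a$ by
\[
\delta(a,u)=f(a+u)-f(a).
\]

\begin{pro}
\label{pr:convex}
Let $a,b\in\Z^n$ and $u\in U$.\\
{\rm (i)} If $u\cdot a\le u\cdot b$, then $\delta(a,u)\le\delta(b,u)$.\\
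{\rm (ii)} If $u\in\inc(a,b)$, then $\delta(b,-u)\le-\delta(a,u)$.
\end{pro}

\begin{proof}
For $u=\pm\chi_i$, the function $g(k)=f_i(\pm k)$ is convex and
$\delta(a,u)=g(u\cdot a+1)-g(u\cdot a)$. This gives (i). If $u\in\inc(a,b)$,
then (i) gives $\delta(a,u)\le\delta(b-u,u)=-\delta(b,-u)$.
\end{proof}

\subsection{Previous Results and Sources of Ideas}

The geodesic property of steepest descent is known for M-convex functions
\cite{MS21,Shi22}, and also \cite{MS21} for the M-convex functions on
constant-parity jump systems introduced in \cite{Mur06}. See \cite{MuS23} for
the M$^\natural$-convex case. These classes are defined by a
\emph{simultaneous} exchange, which moves two feasible points toward each other
by opposite vectors. General jump systems do not admit such exchanges, as the
delta-matroid $\{\emptyset,\{1\},\{2\},\{3\},\{1,2,3\}\}$ shows (see, e.g.,
\cite[Example 2.4]{CDFS26}). Lemma~\ref{le:support} below is our substitute.

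The following ingredients come from earlier work. The division into
\eqref{eq:first} and \eqref{eq:second} is that of \cite{Min22}. The version of
\eqref{eq:first} in which $s^*$ points toward some optimal solution, not
necessarily a nearest one, is \cite[Theorem 4.2]{ST07}. The first two
paragraphs of our proof of Lemma~\ref{le:first} follow the opening of that
argument, as presented in \cite[Lemmas 5.2 and A.1]{Min22}, and
Theorem~\ref{th:neighbor} replaces the rest of it. The function $\psi$ in the
proof of Lemma~\ref{le:support} is, up to sign and an additive constant, the
distance to a box; studying the points of a jump system nearest to a box is a
method of Lov\'asz \cite{Lov97}. The set $D\cup\{h\}$ in that lemma was
suggested by the fundamental circuits of matroids and of Bouchet's
multimatroids \cite{Bou97}.

\section{Our Results}
\label{sec:results}

This section states Minamikawa's theorem and the result from which we derive
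it.

\subsection{The Geodesic Property and Best Feasible Neighbors}

Call $s\in U$ \emph{improving at} $x\in J$ if there is $t\in U\cup\{\zero\}$
with $x+s+t\in J$ and $f(x+s+t)<f(x)$. In this terminology the algorithm of
\cite{Min22} reads as follows. Ties are broken arbitrarily.

\medskip
\noindent\textbf{Algorithm} \textsc{JSC-RefinedGreedy}\\
\textbf{Step 0:} Start from a given vector $x:=x_0\in J$.\\
\textbf{Step 1:} If no unit vector is improving at $x$, return $x$.\\
\textbf{Step 2:} Choose an improving vector $s^*$ with $f(x+s^*)$ smallest.\\
\phantom{\textbf{Step 2:}} If $x+s^*\in J$, put $t^*=\zero$. Otherwise choose
$t^*\in U$\\
\phantom{\textbf{Step 2:}} with $f(x+s^*+t^*)$ smallest subject to
$x+s^*+t^*\in J$.\\
\textbf{Step 3:} Replace $x$ with $x+s^*+t^*$ and repeat from Step 1.
\medskip

As in \cite{Min22}, let
\[
S(x;s,t)=\{y\in\Z^n\mid \norm{y-(x+s+t)}=\norm{y-x}-\norm{s+t}\}.
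\]

\begin{thm}[{\cite[Theorem 3.2 and Corollary 3.3]{Min22}}]
\label{th:main}
Suppose that $x\in J$ is not optimal for {\rm (JSC)}. Then some unit vector is
improving at $x$, and every choice of $s^*$ and $t^*$ in Step~2 satisfies
\begin{gather}
\mu(x+s^*+t^*)=\mu(x)-1-\norm{t^*}, \label{eq:geodesic}\\
M^*(x)\cap S(x;s^*,t^*)=M^*(x+s^*+t^*)\ne\emptyset. \label{eq:sets}
\end{gather}
\end{thm}

In particular, each iteration lowers $\mu$ by one or two. The algorithm thus
reaches an optimal solution after at least $\lceil\mu(x_0)/2\rceil$ and at most
$\mu(x_0)$ updates.

Section~\ref{sec:main} deduces Theorem~\ref{th:main} from the next theorem,
which is proved independently in Section~\ref{sec:neighbor}.

\begin{thm}
\label{th:neighbor}
Let $p\in\Z^n\setminus J$, and suppose that $z$ is a minimizer of $f$ on
$J\cap\{p+u\mid u\in U\}$. Then $\mu(z)=\mu(p)-1$.
\end{thm}

\subsection{Application to Delta-Matroids}

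The characteristic vectors of the feasible sets of a delta-matroid
$(N,\mathcal F)$ form a jump system \cite{BC95}. Taking $f$ to be linear in
Theorem~\ref{th:main}, we recover the geodesic property of
\cite[Section 3.2]{Min22} for minimizing $c(F)=\sum_{i\in F}c(i)$ over
$\mathcal F$. Below, $\triangle$ denotes symmetric difference, and
$\{i,j\}=\{i\}$ if $i=j$.

\begin{cor}
Let $F\in\mathcal F$ be nonoptimal. Among the elements $i$ such that
$F\triangle\{i,j\}$ is feasible and cheaper than $F$ for some $j\in N$, let
$i^*$ minimize $c(F\triangle\{i\})$. Put $j^*=i^*$ if
$F\triangle\{i^*\}\in\mathcal F$, and otherwise let $F\triangle\{i^*,j^*\}$ be a
cheapest feasible set of the form $F\triangle\{i^*,j\}$. Then passing from $F$
to $F\triangle\{i^*,j^*\}$ reduces the Hamming distance to the family of optimal
sets by $|\{i^*,j^*\}|$.
\end{cor}

\section{Proof of Theorem \ref{th:main}}
\label{sec:main}

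Fix a nonoptimal $x\in J$ and any $y\in M^*(x)$. We first note that a downhill
step toward $y$ is always a candidate for $s^*$.

\begin{lem}
\label{le:improving}
Every $v\in\inc(x,y)$ with $\delta(x,v)<0$ is improving at $x$.
\end{lem}

\begin{proof}
Suppose that $v$ is not improving. Then $p=x+v$ lies outside $J$, and $x$
minimizes $f$ on $J\cap\{p+u\mid u\in U\}$. Theorem~\ref{th:neighbor} gives
$\mu(p)=\mu(x)+1$, whereas $\norm{y-p}=\mu(x)-1$.
\end{proof}

Since $f(y)<f(x)$, we have $f_i(y(i))<f_i(x(i))$ for some $i$. By convexity,
the unit step from $x$ toward $y$ in coordinate $i$ has negative cost. Hence an
improving vector exists.

\begin{lem}
\label{le:first}
If $s$ minimizes $f(x+s)$ among the improving vectors at $x$, then
$\mu(x+s)=\mu(x)-1$.
\end{lem}

\begin{proof}
Put $\lambda=-\delta(x,s)$, and take $t\in U\cup\{\zero\}$ such that $z=x+s+t$
is in $J$ and $f(z)<f(x)$. Then $t\ne-s$, so $s\cdot t\ge0$, and
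\begin{equation}
\delta(x+s,t)<\lambda. \label{eq:t}
\end{equation}
We have $\lambda>0$. For $t=\zero$ this is \eqref{eq:t}. Otherwise $t$ is also
improving at $x$, and the choice of $s$ and Proposition~\ref{pr:convex}~(i)
give $-\lambda\le\delta(x,t)\le\delta(x+s,t)<\lambda$.

If $s\in\inc(x,y)$, we are done by \eqref{eq:lip}. So let
$s\cdot y\le s\cdot x$. Then $s\in\inc(y,z)$ and $\delta(y,s)\le-\lambda<0$. As
$y$ is optimal, $y+s\notin J$, and (J-EXC) for $(y,z,s)$ yields
\[
y'=y+s+u\in J,\qquad u\in\inc(y+s,z)=\inc(y,x+t).
\]
From $f(y')\ge f(y)$ we get
\begin{equation}
\delta(y+s,u)\ge\lambda. \label{eq:u}
\end{equation}
If $u=t$, then $u\cdot y\le u\cdot x$, so
$\delta(y+s,u)\le\delta(x+s,t)<\lambda$, contrary to \eqref{eq:u}. Hence
$u\cdot t\le0$, and therefore $u\in\inc(y,x)$. If $u=s$, then
$u\cdot(y+s)\le u\cdot x$, so $\delta(y+s,u)\le\delta(x,s)<0$, again contrary to
\eqref{eq:u}. Hence $u\cdot s\le0$, and therefore $u\in\inc(y+s,x)$.

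Proposition~\ref{pr:convex}~(ii) and \eqref{eq:u} now give
\[
\delta(x,-u)\le-\delta(y+s,u)\le-\lambda<0.
\]
Since $-u\in\inc(x,y)$, Lemma~\ref{le:improving} shows that $-u$ is improving
at $x$, so $\delta(x,-u)\ge-\lambda$ by the choice of $s$. It follows that
$\delta(y+s,u)=\lambda$, and $f(y')-f(y)=\delta(y,s)+\lambda\le0$. Thus $y'$ is
optimal, and $\norm{y'-(x+s)}=\norm{y+u-x}=\mu(x)-1$.
\end{proof}

Lemma~\ref{le:first} is equation \eqref{eq:first}. Equation \eqref{eq:second}
holds trivially if $x+s^*\in J$, and is Theorem~\ref{th:neighbor} with
$p=x+s^*$ otherwise. Together they prove \eqref{eq:geodesic}.

Put $d=s^*+t^*$. By \eqref{eq:geodesic} and \eqref{eq:lip} we have
$\norm{d}=1+\norm{t^*}$. Every optimal solution $y^*$ therefore satisfies
\[
\norm{y^*-(x+d)}\ \ge\ \norm{y^*-x}-\norm{d}\ \ge\ \mu(x)-\norm{d}\ =\ \mu(x+d).
\]
The first inequality is tight exactly when $y^*\in S(x;s^*,t^*)$, the second
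exactly when $y^*\in M^*(x)$, and both exactly when $y^*\in M^*(x+d)$. This
proves \eqref{eq:sets}. \qed

\section{Proof of Theorem \ref{th:neighbor}}
\label{sec:neighbor}

We begin with a lemma on jump systems alone. In its statement, $h$ may or may
not belong to $D$.

\begin{lem}
\label{le:support}
Let $p\ge\zero$ and $z=p+\chi_h$, where $\zero,z\in J$ and $p\notin J$. Put
\[
D=\{i\in N\mid p(i)>0,\ p-\chi_i\in J\}.
\]
Then there is $w\in J$ with $\zero\le w\le z$ such that
\[
h\in\supp(w)\subseteq D\cup\{h\},\qquad \supp(w)\cap D\ne\emptyset.
\]
\end{lem}

\begin{proof}
Put $R=N\setminus(D\cup\{h\})$, and let $W$ be the set of maximizers of
\[
\psi(w)=\sum_{i\in D}\min\{w(i),p(i)\}-\sum_{i\in R}w(i)
\]
on the finite set $J'=\{w\in J\mid \zero\le w\le z\}$. A unit step changes
$\psi$ by at most one, and adding $\chi_j$ lowers $\psi$ only if $j\in R$.

We claim that no $w\in W$ satisfies $w\le p$. Otherwise, take such a $w$ with
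$\norm{w}$ largest. By (J-EXC) for $(z,w,-\chi_h)$, there is $i\in D$ with
$w(i)<p(i)$. Then $w+\chi_i\le p$ and $\psi(w+\chi_i)=\psi(w)+1$, so
$w+\chi_i\notin J$. By (J-EXC) for $(w,z,\chi_i)$, some vector
$w'=w+\chi_i+\chi_j$ lies in $J'$. The inequality $\psi(w')\le\psi(w)$ forces
$j\in R$ and $w'\in W$. Since $j\ne h$, we still have $w'\le p$, contrary to the
choice of $w$.

Now take $w\in W$ with $\norm{w}$ smallest. By the claim, $w(h)>p(h)\ge0$. The
claim also gives $\zero\notin W$, so $\psi(w)>\psi(\zero)=0$, and $\supp(w)$
meets $D$. Finally, suppose that $w(i)>0$ for some $i\in R$. Then
$\psi(w-\chi_i)=\psi(w)+1$, so $w-\chi_i\notin J$. By (J-EXC) for
$(w,\zero,-\chi_i)$, some vector $w'=w-\chi_i-\chi_j$ lies in $J'$. It satisfies
$\psi(w')\ge\psi(w)$ and $\norm{w'}<\norm{w}$, contrary to the choice of $w$.
\end{proof}

We now prove Theorem~\ref{th:neighbor}. Write $z=p+t$ and take any
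$y\in M^*(p)$. If $t\in\inc(p,y)$, we are done by \eqref{eq:lip}, so let
$t\cdot y\le t\cdot p$. Translations and sign changes of coordinates preserve
(J-EXC), separable convexity, and distances. We may therefore assume that
\[
y=\zero,\qquad p\ge\zero,\qquad t=\chi_h.
\]
Let $D$ and $w$ be as in Lemma~\ref{le:support}, and put
$\lambda=\delta(p,\chi_h)=f(z)-f(p)$. For $k\in D$, the choice of $z$ gives
$f(p-\chi_k)\ge f(z)$, that is, $\delta(p-\chi_k,\chi_k)\le-\lambda$. By
Proposition~\ref{pr:convex}~(i), for $a\in\Z^n$ we have
\begin{align}
\delta(a,\chi_h)&\le\lambda &&\text{if } a(h)<z(h), \label{eq:h}\\
\delta(a,\chi_k)&\le-\lambda &&\text{if } k\in D\text{ and }a(k)<p(k).
\label{eq:D}
\end{align}

Let $i=h$ if $\lambda<0$, and let $i\in\supp(w)\cap D$ if $\lambda\ge0$. In
both cases $w(i)>0$, and \eqref{eq:h} or \eqref{eq:D} gives
\begin{equation}
\delta(\zero,\chi_i)\le-|\lambda|. \label{eq:gain}
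\end{equation}
We have $\chi_i\notin J$. Indeed, if $\chi_i\in J$, then \eqref{eq:gain} and the
optimality of $\zero$ show that $\lambda=0$ and that $\chi_i$ is optimal. But
then $i\in D$, so $p(i)>0$ and $\norm{\chi_i-p}<\norm{p}=\mu(p)$, which is
impossible.

By (J-EXC) for $(\zero,w,\chi_i)$, there is $j\in N$ with
\[
y'=\chi_i+\chi_j\in J,\qquad y'\le w\le z.
\]
In particular, $j\in\supp(w)\subseteq D\cup\{h\}$ and $\chi_i(j)<z(j)$. If
$j=h$, then \eqref{eq:h} applies to $a=\chi_i$. If $j\ne h$, then $j\in D$ and
$z(j)=p(j)$, so \eqref{eq:D} applies. Either way,
$\delta(\chi_i,\chi_j)\le|\lambda|$. Adding \eqref{eq:gain}, we obtain
$f(y')\le f(\zero)$. Hence $y'$ is optimal, and
\[
\norm{y'-z}=\norm{z}-2=\norm{p}-1=\mu(p)-1.
\]
By \eqref{eq:lip}, it follows that $\mu(z)=\mu(p)-1$. \qed

\begin{thebibliography}{99}

\bibitem{AFN95}
K.~Ando, S.~Fujishige, and T.~Naitoh.
A greedy algorithm for minimizing a separable convex function over a finite
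jump system.
\emph{Journal of the Operations Research Society of Japan}, 38:362--375, 1995.

\bibitem{Bou97}
A.~Bouchet.
Multimatroids I. Coverings by independent sets.
\emph{SIAM Journal on Discrete Mathematics}, 10:626--646, 1997.

\bibitem{BC95}
A.~Bouchet and W.~H. Cunningham.
Delta-matroids, jump systems, and bisubmodular polyhedra.
\emph{SIAM Journal on Discrete Mathematics}, 8:17--32, 1995.

\bibitem{CDFS26}
K.~Calvert, A.~Dermenjian, A.~Fink, and B.~Smith.
Characterisations of strong $\Delta$-matroids.
arXiv:2607.02419, 2026.

\bibitem{Lov97}
L.~Lov\'asz.
The membership problem in jump systems.
\emph{Journal of Combinatorial Theory, Series B}, 70:45--66, 1997.

\bibitem{Min22}
N.~Minamikawa.
Geodesic property of greedy algorithms for optimization problems on jump
systems and delta-matroids.
arXiv:2206.10439, 2022.

\bibitem{MS21}
N.~Minamikawa and A.~Shioura.
Time bounds of basic steepest descent algorithms for M-convex function
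minimization and related problems.
\emph{Journal of the Operations Research Society of Japan}, 64:45--60, 2021.

\bibitem{Mur06}
K.~Murota.
M-convex functions on jump systems: A general framework for minsquare graph
factor problem.
\emph{SIAM Journal on Discrete Mathematics}, 20:213--226, 2006.

\bibitem{MuS23}
K.~Murota and A.~Shioura.
Note on minimization of quasi M$^\natural$-convex functions.
arXiv:2305.17849, 2023.

\bibitem{Shi22}
A.~Shioura.
M-convex function minimization under L1-distance constraint and its
application to dock reallocation in bike-sharing system.
\emph{Mathematics of Operations Research}, 47:1566--1611, 2022.

\bibitem{ST07}
A.~Shioura and K.~Tanaka.
Polynomial-time algorithms for linear and convex optimization on jump systems.
\emph{SIAM Journal on Discrete Mathematics}, 21:504--522, 2007.

\end{thebibliography}

\end{document}
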